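\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Exact Generalized Independent Component Analysis in Polynomial Time Over Every Fixed Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent component analysis (ICA) looks for a representation of a random vector whose components are statistically independent. In generalized ICA over finite alphabets, the vector has $n$ components with $q$ letters each, and any permutation of its $N=q^n$ words is allowed. Painsky, Rosset and Feder proved that if $q=2$ and independent components exist, they can be recovered in $O(N\log N)$ operations. Over larger alphabets the components are no longer unique, and the natural extension of their algorithm gives only a superpolynomial bound. In this work we remove the restriction to binary components. For every fixed $q$ we give a deterministic algorithm that decides whether independent components exist, and finds them, in a number of operations polynomial in $N$. It makes no assumption on the mixture or on the probabilities. We also show that the alphabet must be restricted: under the Exponential Time Hypothesis, no polynomial-time algorithm exists even when $\log q\le(\log\log N)^{1+\varepsilon}$.
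\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{ndependent} component analysis seeks to undo an unknown mixing of independent sources. When the sources take finitely many values, the most general lossless mixture is a permutation of the possible words. Such a mixture preserves only the unordered list of word probabilities, so the sources must be read from this list. A permutation that makes the components independent is called a \textit{factorial code}.

For binary components the problem was solved by Painsky, Rosset and Feder \cite[Theorem 1]{prf}. Their algorithm scans the sorted probabilities, and each value that it cannot yet explain reveals a new component. With three or more letters, an unexplained value may also belong to a component that is already partly known. Trying every possibility gives a bound of $N^{O(\log\log N)}$ for a fixed alphabet. The number of solutions can itself be superpolynomial.

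In this work we show that factorial codes can nevertheless be found in polynomial time over every fixed alphabet (Theorem \ref{th:main}). We split each candidate component into a bounded number of algebraic pieces, which may have negative coefficients. There are only polynomially many ways to assemble the distribution from these pieces, and the components are found by regrouping them. We then show that, under a standard complexity assumption, the result fails for alphabets whose size is quasi-polynomial in $\log N$ (Theorem \ref{th:hard}).

Section II surveys earlier results and credits the ideas that we borrow. Section III presents the algorithm, and Section IV the lower bound. Section V describes consequences for source separation and coding. Two technical lemmas are proved in the Appendix.

\section{Previous Work}

Barlow et al. \cite{barlow} proposed to recode data so as to minimize the sum of its marginal entropies. Yeredor \cite{yeredor} and Gutch et al. \cite{gutch} studied source separation over finite fields under linear mixtures. Painsky et al. \cite{prf} allowed arbitrary invertible mixtures. Besides their exact recovery algorithm, they gave a branch and bound method for binary vectors and a piecewise linear relaxation that approximates Barlow's objective over any alphabet. Their later work treats a sorting rule with good average redundancy \cite{prf17} and linear transformations \cite{prf18}. The exact recovery theorem is still stated for binary components in \cite{thesis}, and we know of no published polynomial-time counterpart for $q>2$.

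A second line of work concerns sums of multisets. After taking logarithms, our problem is to write a multiset as a Minkowski sum of $n$ multisets with at most $q$ elements each. Margara \cite{margara} gives a heuristic for Minkowski decomposition and describes its connection to factoring polynomials with nonnegative integer coefficients. Bausch and Cubitt \cite{bausch} prove that it is NP-hard to write a random variable as a sum of independent variables. That problem differs from ours, since its outcomes have fixed numerical labels.

Several of our ideas have earlier sources. Skiena et al. \cite{skiena} use the Mahler measure to bound the number of point sets with given pairwise distances, and Lemma \ref{lem:few} uses it as a budget in the same way. The recursion in Lemma \ref{lem:split}, which eliminates short relations among exponents, follows Schinzel's treatment of lacunary polynomials \cite{schinzel} and the greatest common divisor algorithm of Filaseta et al. \cite{fgs}. The first half of Lemma \ref{lem:cyc} is a signed version of the scan in \cite{prf}. In the lower bound, we route a formula through a sparse graph as in Marx \cite{marx}, using Bene\v{s} networks as in Curticapean et al. \cite{cdnw}. Multiplying by a high power of a positive polynomial to remove negative coefficients is a classical device \cite{polya}.

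\section{Generalized ICA with Underlying Independent Components}

We underline random vectors, and all logarithms are to base $2$. The $\ell^{th}$ cyclotomic polynomial is denoted by $\Phi_\ell$. In this section $q$ is fixed, and constants in $O(\cdot)$ may depend on it.

\subsection{Problem Formulation}

We are given the $N=q^n$ probabilities of a random vector $\underline X$ over $\{1,\dots,q\}^n$. Ties and zeros are allowed. We look for a permutation of the words that maps $\underline X$ to a vector $\underline Y$ with independent components. As in \cite{prf}, we count arithmetic operations and comparisons on the probabilities.

Consider the ring of finite formal sums $\sum_g c_g[g]$, where $g$ ranges over the positive reals, $c_g\in\Z$, and $[g][h]=[gh]$. We write $1$ for $[1]$. A nonzero sum is \textit{normalized} if the largest $g$ in its support is $1$ and $c_1>0$. Every nonzero sum is normalized by a unique multiplier $\pm[g]$, and products of normalized sums are normalized. We represent the input by
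\begin{equation*}
S=\sum_{\underline x:\,P(\underline x)>0}\big[P(\underline x)/p_{\max}\big],
\end{equation*}
where $p_{\max}$ is the largest probability. A \textit{block} is a normalized sum whose coefficients are nonnegative and add up to at most $q$. A factorial code exists if and only if
\begin{equation}\label{eq:fact}
S=A_1A_2\cdots A_n\qquad\text{for some blocks }A_1,\dots,A_n.
\end{equation}
Indeed, given a factorial code, let $A_i$ list the positive probabilities of $Y_i$, divided by the largest one. Conversely, scale the entries of each block to sum to one and pad them with zeros. The product of these $n$ distributions has the same list of probabilities as $\underline X$, and sorting the two lists gives the permutation.

Let us see what changes when $q>2$. For $0<t<1$ we have
\begin{equation*}
(1+[t])(1+[t^2]+[t^4])=(1+[t^3])(1+[t]+[t^2]),
\end{equation*}
so even the entries of the blocks are not determined by $S$. Moreover, $2n$ independent bits with generic biases can be paired into $n$ quaternary components in $(2n-1)!!=N^{\Theta(\log\log N)}$ ways. A polynomial-time algorithm therefore cannot visit all solutions of \eqref{eq:fact}.

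\subsection{Tools from Number Theory}

Let $f=\sum_v c_vy^v$ be a nonzero Laurent polynomial in $r$ variables with integer coefficients. Its logarithmic Mahler measure $m(f)$ is the average of $\log|f|$ over $|y_1|=\dots=|y_r|=1$. It is additive over products. For $a\in\Z^r$, write $f_a(x)=f(x^{a_1},\dots,x^{a_r})$. We call $a$ \textit{$\beta$-generic} if $v\cdot a\ne0$ for all $v\in\Z^r$ with $0<\|v\|_\infty\le\beta$. We use four published results.

\begin{enumerate}
\item[(F1)] (Boyd \cite{boyd}.) We have $m(f)\ge0$. Equality holds if and only if $\pm f$ is a monomial times a product of polynomials $\Phi_\ell(y^v)$ with $v\neq0$.
\item[(F2)] (Lawton \cite{lawton}.) For every $f$ and $\eta>0$ there is a $\beta$ such that $|m(f_a)-m(f)|<\eta$ for all $\beta$-generic $a$.
\item[(F3)] (Bombieri and Zannier \cite[Appendix]{schinzel}; see also \cite{fgs}.) If $f$ and $f'$ are coprime over $\mathbb Q$, there is a $\beta$ such that, for all $\beta$-generic $a$, every common nonzero root of $f_a$ and $f'_a$ is a root of unity.
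\item[(F4)] (Evertse, Schlickewei and Schmidt \cite{ess}.) Let $b_1,\dots,b_k\in\mathbb C^*$. In a subgroup of $(\mathbb C^*)^k$ of rank $s$, the equation $b_1u_1+\dots+b_ku_k=1$ has at most $\exp((6k)^{3k}(s+1))$ solutions for which no nonempty subsum of the left side vanishes.
\end{enumerate}

Suppose that $f$ is irreducible over $\Z$, has at least two terms, and satisfies $m(f)>0$. We fix an integer $\beta(f)\ge1$ such that every $\beta(f)$-generic $a$ has the following properties.
\begin{enumerate}
\item[(G1)] Distinct terms of $f$ give distinct powers of $x$ in $f_a$.
\item[(G2)] $m(f_a)\ge m(f)/2$.
\item[(G3)] If $f_a(\xi)=0$ and $\xi\neq0$ is not a root of unity, then no nonempty proper subsum of the terms of $f_a$ vanishes at $\xi$.
\end{enumerate}
Property (G1) holds once $\beta(f)$ exceeds the differences between exponents, and (G2) follows from (F2). For (G3), apply (F3) to each nonempty proper subsum $f'$ of $f$. To check coprimality, suppose that $f'=fh$. Newton polytopes add under multiplication, and that of $f'$ lies inside that of $f$, so $h$ has one term. This is impossible, because $f'$ has fewer terms than $f$.

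\subsection{Splitting a Block into Pieces}

For a vector $\gamma$ of $r$ positive reals, define the formal sum $f[\gamma]=\sum_vc_v[\gamma^v]$. We distinguish three kinds of \textit{pieces}.
\begin{enumerate}
\item A \textit{constant} piece is an integer between $1$ and $q$.
\item A \textit{cyclotomic} piece of order $\ell\ge2$ is $\Phi_\ell([g])$, where $0<g<1$.
\item A \textit{rigid} piece of shape $f$ is the normalization of $f[\gamma]$. Here $f$ is as in (G1)--(G3), and $\gamma^v\ne1$ for all integer vectors $v$ with $0<\|v\|_\infty\le\beta(f)$.
\end{enumerate}

\begin{lemma}\label{lem:split}
There are an integer $c$ and a finite set $\mathcal F$ of shapes, depending only on $q$, such that every block can be written in $O(1)$ operations as a product of at most $c$ pieces. The cyclotomic pieces have order at most $c$, and the rigid pieces have shapes in $\mathcal F$. All pieces are supported in the multiplicative group generated by the entries of the block.
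\end{lemma}

\begin{proof}
A block equals $f[\gamma]$ for $f=1+y_1+\dots+y_r$ and some $r<q$. We describe a recursion that splits any nonzero $f[\gamma]$. If $r=0$, it is an integer. Otherwise, factor $f$ over $\Z$ and treat each irreducible factor $h$ separately.

If $h$ has one term, then $h[\gamma]$ is an integer times some $[g]$. If $m(h)=0$, then by (F1), $h[\gamma]$ equals $\Phi_\ell([\gamma^v])$ up to a multiplier $\pm[g]$. We have $\ell\ne1$, since the coefficient sum of a block is nonzero. As $\Phi_\ell$ is palindromic for $\ell\ge2$, we obtain an integer or a cyclotomic piece.

In the remaining case, test whether $\gamma^v=1$ for some $v$ with $0<\|v\|_\infty\le\beta(h)$. If not, we obtain a rigid piece. If so, we may divide $v$ by the greatest common divisor of its entries, because $\gamma$ is positive. Complete $v$ to a basis $v_1,\dots,v_{r-1},v$ of $\Z^r$ by a fixed rule. Rewrite $h$ in the variables $y^{v_1},\dots,y^{v_{r-1}},y^v$, and set the last one to $1$. This gives a Laurent polynomial $h'$ in $r-1$ variables, depending only on $h$ and $v$, with
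\begin{equation*}
h'[\gamma^{v_1},\dots,\gamma^{v_{r-1}}]=h[\gamma]\ne0 .
\end{equation*}
Continue with $h'$.

The recursion has depth less than $q$ and finitely many options at each step. Thus only finitely many polynomials can occur, and their factorizations and thresholds form a fixed table. Finally, normalize all factors and merge the integers into one. The multipliers cancel because the block is normalized. The merged integer divides the coefficient sum of the block, so it is at most $q$.
\end{proof}

\subsection{The Number of Rigid Pieces}

Let $\mathcal A$ be the set of blocks $A$ such that $S=AB$ for some $B$ with nonnegative coefficients. Such a $B$ is normalized, so every entry of $A$ is an entry of $S$. This leaves at most $qN^{q-1}$ candidates. To test a candidate, start from $S$ and repeatedly subtract $[g]A$, where $g$ is the largest remaining entry. The candidate is in $\mathcal A$ exactly when we reach zero without creating a negative coefficient. Hence $\mathcal A$ can be computed in $N^{O(1)}$ operations.

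Split every member of $\mathcal A$ by Lemma \ref{lem:split}. Denote the set of constant and rigid pieces that appear by $\mathcal R$, and the set of cyclotomic pieces by $\mathcal C$. Both have size $N^{O(1)}$. The main step of the proof is that $\mathcal R$ is in fact of logarithmic size.

\begin{lemma}\label{lem:few}
For every input, $|\mathcal R|=O(n)$.
\end{lemma}

\begin{proof}
There are at most $q$ constant pieces. For each rigid piece, fix a pair $(f,\gamma)$ that produced it. The group $\Gamma$ generated by the entries of $S$ is free abelian of finite rank. Hence there is a homomorphism $\varphi:\Gamma\to\Z$ that is injective on any prescribed finite set. We prescribe the set of all $\gamma^v$, over all our pairs $(f,\gamma)$, where $\|v\|_\infty\le\beta(f)$ or $v$ is a difference of two exponents of $f$. For each pair, the vector $a=\varphi(\gamma)$ is then $\beta(f)$-generic.

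The rule $[g]\mapsto x^{\varphi(g)}$ is a ring homomorphism. It maps $S$ to a nonzero $F\in\Z[x,x^{-1}]$ with $|F|\le N$ on the unit circle, so $m(F)\le\log N$. It maps a rigid piece to $\pm x^jf_a$ for some $j$, and therefore $f_a$ divides $F$.

We claim that a number $\xi\ne0$ which is not a root of unity is a root of $f_a$ for at most $E$ rigid pieces, where $E$ depends only on $q$. Fix a shape $f=\sum_{j=0}^kc_jy^{v_j}$. If $f_a(\xi)=0$, then the numbers $u_j=\xi^{(v_j-v_0)\cdot a}$ satisfy
\begin{equation*}
\sum_{j=1}^k(-c_j/c_0)\,u_j=1 .
\end{equation*}
By (G3) no nonempty subsum vanishes. The vector $(u_1,\dots,u_k)$ lies in the group $\langle\xi\rangle^k$, which has rank $k$. By (F4), the number of such vectors is bounded in terms of $k$ alone. Since $\xi$ has infinite order, each vector determines the integers $\varphi(\gamma^{v_j-v_0})$. By the choice of $\varphi$ it determines the ratios $\gamma^{v_j-v_0}$, and hence the normalized piece. Summing over $f\in\mathcal F$ proves the claim.

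Let $h$ range over the nonconstant irreducible factors of $F$ with $m(h)>0$, taken up to units, and let $\nu_h$ be the multiplicity of $h$. A root of $h$ is not a root of unity, so $h$ divides $f_a$ for at most $E$ rigid pieces. By (G1), the coefficients of $f_a$ are those of $f$, and so they have no common divisor. With (G2) this gives, for every rigid piece,
\begin{equation*}
\tfrac12\min_{f'\in\mathcal F}m(f')\;\le\;m(f_a)\;\le\;\sum_{h\mid f_a}\nu_h\,m(h).
\end{equation*}
The left side is a positive constant. The sum of the right side over all rigid pieces is at most $E\,m(F)\le En\log q$.
\end{proof}

\subsection{Recovering the Cyclotomic Pieces}

Cyclotomic pieces have measure zero, so the argument above does not bound their number. However, once the other pieces are chosen, they can be found by a search with bounded branching.

\begin{lemma}\label{lem:cyc}
Let $V$ be a product of at most $cn$ members of $\mathcal R$. In $2^{O(n)}$ operations we can list all multisets $\{C_1,\dots,C_s\}$ of at most $cn$ members of $\mathcal C$ such that $S=VC_1\cdots C_s$.
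\end{lemma}

\begin{proof}
With $\mu$ denoting the M\"obius function, we have for $\ell\ge2$
\begin{equation}\label{eq:mob}
\Phi_\ell([g])=\prod_{d\mid\ell}(1-[g^d])^{\mu(\ell/d)} .
\end{equation}
Every multiset in the statement therefore gives integers $e_g$, for $0<g<1$, such that $\sum_g|e_g|\le c^2n$ and
\begin{equation}\label{eq:euler}
S\prod_{e_g<0}(1-[g])^{-e_g}=V\prod_{e_g>0}(1-[g])^{e_g}.
\end{equation}

We first show that $S$ and $V$ determine $e$. By \eqref{eq:euler}, they have the same coefficient $\kappa>0$ at $[1]$. If $e\ne0$, let $h$ be the largest element with $e_h\ne0$. Comparing coefficients at all $g\ge h$ shows that the term of $S-V$ with the largest entry is $-\kappa e_h[h]$. This reveals both $h$ and $e_h$. Multiply $S$ or $V$, according to the sign of $e_h$, by $(1-[h])^{|e_h|}$, and repeat until the two are equal. We return the empty list if the term found is not of this form, or if the exponents would exceed $c^2n$ in total absolute value. All sums in this computation have $2^{O(n)}$ terms.

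It remains to write $e$ as a sum of exponent vectors from \eqref{eq:mob}. The smallest element in the vector of $\Phi_\ell([g])$ is $g^\ell$, and its exponent is $+1$. In a nonempty product of pieces, the least of the values $g^\ell$ therefore cannot cancel, and it is the smallest element $h$ in the support of $e$. Thus one of the pieces satisfies $g^\ell=h$. There is at most one such member of $\mathcal C$ for each $\ell\le c$. We try each of them, subtract its vector from $e$, and continue. We output the chosen pieces when $e=0$, and stop at depth $cn$. The search tree has $2^{O(n)}$ nodes, and each takes $N^{O(1)}=2^{O(n)}$ operations.
\end{proof}

\subsection{The Recovery Algorithm}

We can now combine the three lemmas. Algorithm \ref{alg:main} computes a set $\mathcal V$ that contains every partial product of every solution, and then searches within it.

\begin{algorithm}
\caption{Exact Generalized ICA Over a Fixed Alphabet}\label{alg:main}
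\begin{algorithmic}[1]
\REQUIRE the $N=q^n$ probabilities of $\underline X$.
\STATE Compute $S$, $\mathcal A$, $\mathcal R$ and $\mathcal C$. Set $\mathcal V\leftarrow\emptyset$.
\FOR{every multiset of at most $cn$ members of $\mathcal R$}
\FOR{every completion of it by cyclotomic pieces (Lemma \ref{lem:cyc})}
\STATE Add to $\mathcal V$ the product of each sub-multiset of the combined pieces.
\ENDFOR
\ENDFOR
\STATE Draw an arc labeled $A$ from $V$ to $VA$ whenever $A\in\mathcal A$ and $V,VA\in\mathcal V$.
\RETURN the labels of a walk of length $n$ from $1$ to $S$, or ``no factorial code'' if there is none.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For every $q\ge2$ there is a constant $c_q$ with the following properties.
\begin{enumerate}
\item Given any distribution on $\{1,\dots,q\}^n$, a deterministic algorithm decides whether it has a factorial code, and finds one if it does, in $N^{c_q}$ arithmetic operations and comparisons. For rational probabilities, its running time is polynomial in the bit length of the input.
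\item Over all factorial codes of the distribution, at most $N^{c_q}$ laws, up to relabeling, occur as the joint law of a subset of the components.
\end{enumerate}
\end{theorem}

\begin{proof}
Any walk returned by Algorithm \ref{alg:main} solves \eqref{eq:fact}. Conversely, let $A_1,\dots,A_n$ be a solution. Each $A_i$ lies in $\mathcal A$, so the splittings of these blocks express $S$ as a product of at most $cn$ members of $\mathcal R\cup\mathcal C$. The outer loop visits the multiset of constant and rigid pieces in this product, and the inner loop visits the multiset of its cyclotomic pieces. Hence $\mathcal V$ contains $\prod_{i\in I}A_i$ for every $I\subseteq\{1,\dots,n\}$. In particular, the required walk exists.

By Lemma \ref{lem:few}, the number of iterations of the outer loop is
\begin{equation*}
\binom{|\mathcal R|+cn}{cn}\le2^{|\mathcal R|+cn}=2^{O(n)}.
\end{equation*}
Each has $2^{O(n)}$ completions, and each completion contributes at most $2^{2cn}$ products with $2^{O(n)}$ terms. Both $|\mathcal V|$ and the total number of operations are therefore $2^{O(n)}=N^{O(1)}$. Every entry that is computed is a product of $O(n)$ input probabilities and their inverses, and every coefficient has $O(n)$ bits. This gives the bound on the bit complexity.
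\end{proof}

\section{Generalized ICA Over Growing Alphabets}

We now let $q$ grow with $N$. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$. By the sparsification lemma \cite{ipz} and the usual copying of variables, ETH excludes time $2^{o(v)}$ even when each clause has at most three literals and each variable occurs at most three times.

\begin{theorem}\label{th:hard}
Assume ETH and let $\varepsilon>0$. No algorithm decides the existence of a factorial code in time polynomial in the bit length of the input, even if the probabilities are positive rationals and $\log q\le(\log\log N)^{1+\varepsilon}$.
\end{theorem}

The idea is that two components can share a polynomial in far more than $q$ ways, so the division between them carries many more than $\log q$ bits. Auxiliary symbols are defined afresh in this section, and constants in $O(\cdot)$ no longer depend on $q$.

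\subsection{A Polynomial with Many Factorizations}

Let $\tau$ be a large integer, and set $R=\tau^2$ and $k=2\tau$. By the prime number theorem, the interval $[4R/5,R]$ contains $4\tau$ distinct primes, which we name
\begin{equation*}
p_1,\dots,p_k\qquad\text{and}\qquad r_{1,0}<r_{1,1}<r_{2,0}<\dots<r_{\tau,1}.
\end{equation*}
For $y\in\{0,1\}^\tau$, put $d(y)=\prod_tr_{t,y_t}$ and $a_i(y)=p_i\,d(y)$. The numbers $a_i(y)$ are distinct. Let $D$ be the smallest of them. Since $\prod_tr_{t,1}/r_{t,0}\le5/4$, they all lie in $[D,2D)$. Put $M=\prod_ip_i^2\prod_tr_{t,0}r_{t,1}$, so that
\begin{equation}\label{eq:sizes}
(4R/5)^{\tau+1}\le D\le R^{\tau+1},\qquad(4R/5)^{6\tau}\le M\le R^{6\tau}.
\end{equation}

Write $I_j(x)=1+x+\dots+x^{j-1}$. A \textit{label} is a string $w=(y^1,\dots,y^k)$ of $2\tau^2$ bits, with each $y^i\in\{0,1\}^\tau$. Define
\begin{equation*}
C_w(x)=\prod_{i=1}^kI_{p_i}\big(x^{a_i(y^i)}\big),\qquad Q_w=I_M/C_w .
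\end{equation*}
The roots of the $i^{th}$ factor are simple, and their orders are multiples of $p_i^2$ that divide $p_i^2d(y^i)$. Different factors thus have no common root, and $Q_w$ is an integer polynomial of degree less than $M$. We call $w$ \textit{good} if all coefficients of $Q_w$ have absolute value at most
\begin{equation*}
B=M^2R^{96\lceil\log(2\cdot3^\tau M)\rceil}=2^{O(\tau\log^2\tau)} .
\end{equation*}
The next two lemmas hold for all sufficiently large $\tau$, and are proved in the Appendix.

\begin{lemma}\label{lem:good}
Let $w$ be a random label, each of whose two halves is uniformly distributed. The halves need not be independent. Then $w$ is good with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
In time $2^{O(\tau\log^2\tau)}$ we can construct a polynomial $T$ with nonnegative integer coefficients, such that $T(0)=0$, $\deg T\le M$ and $T(1)=2^{O(\tau\log^2\tau)}$. For every good $w$, both $TQ_w$ and $(1+T)Q_w$ have nonnegative coefficients.
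\end{lemma}

Define $U(x,z)=(1+T(x)+zT(x))\,I_M(x)$. Then $U(0,0)=1$, and $U/C_w$ has nonnegative coefficients for every good $w$. The label can be read from either factor. Indeed, $U(x,-1)=I_M(x)$ and $2D\le M$, so any factorization $U(x,z)=C(x)K(x,z)$ satisfies, modulo $x^{2D}$,
\begin{equation}\label{eq:read}
C\equiv1+\sum_ix^{a_i(y^i)}\quad\Longrightarrow\quad(x-1)K(x,-1)\equiv-1+\sum_ix^{a_i(y^i)} .
\end{equation}
The congruence on the left holds for $C=C_w$.

\subsection{From a Formula to a Network}

Take a formula on $v$ variables of the restricted form above, and let $\tau=\lceil(\log v)^{1+\varepsilon/2}\rceil$. For a power of two $s$, the Bene\v{s} network is a directed graph with $s$ inputs, $s$ outputs and $O(s\log s)$ nodes, each of total degree at most four. Every matching of inputs to outputs can be routed along disjoint paths in polynomial time \cite{leighton}.

Choose $s=\Theta(v/\tau^2)$ so that we can place at most $\tau^2/3$ variables at each input and at most $\tau^2/3$ clauses at each output. The occurrences of variables in clauses form a bipartite multigraph of degree at most $\tau^2$. Split it into $\tau^2$ matchings by K\H{o}nig's edge coloring theorem, and route each matching. Give each edge $\tau^2$ bits, one per matching. An input requires that the copies of each of its variables agree. An internal node requires that bits are forwarded unchanged, and an output requires that its clauses hold.

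Finally, give each edge $e$ a label $w_e$, and let its $\tau^2$ bits be the XOR of the two halves of $w_e$. We obtain a network with $n$ nodes, where $v/\tau^2\le n=O(v\log v/\tau^2)$. Each node has $O(\tau^2)$ clauses of at most six literals, on the bits of its incident labels. If some labels satisfy all these clauses, the formula is satisfiable. If the formula is satisfiable, the clauses can be satisfied by \textit{good} labels. To see this, apply Lemma \ref{lem:good} on each edge to a uniformly random label with the required XOR.

\subsection{From the Network to a Distribution}

Introduce variables $x_e,z_e$ for each edge. Given good labels, the intended polynomial of a node $u$ is
\begin{equation}\label{eq:intended}
\prod_{e\text{ leaves }u}C_{w_e}(x_e)\prod_{e\text{ enters }u}\frac{U(x_e,z_e)}{C_{w_e}(x_e)} .
\end{equation}
It has nonnegative coefficients and constant term $1$. Its coefficient sum $\kappa_u$ does not depend on the labels. Its exponent vectors lie in a box $\mathcal B_u$, which allows degree at most $2M$ in $x_e$ for incident edges, degree at most $1$ in $z_e$ for entering edges, and no other variables.

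Let $K=\sum_{j\in\mathcal B_u}K_jX^j$, where $X$ is the list of these variables. Let $K|_e$ be the result of setting all variables except $x_e,z_e$ to zero. For $0<a<2D$, let $\ell_{e,a}$ be the coefficient of $x^a$ in $K|_e(x,0)$ if $e$ leaves $u$, and in $(x-1)K|_e(x,-1)$ if $e$ enters $u$. We impose the following linear inequalities on the coefficients of $K$.
\begin{enumerate}
\item[(a)] $\sum_{j\in\mathcal B_u}K_j\ge\kappa_uK_0$.
\item[(b)] For each edge $e$ leaving $u$, we require $\sum_{0<a<2D}\ell_{e,a}\le kK_0$, and $\sum_y\ell_{e,a_i(y)}\ge K_0$ for every $i$.
\item[(c)] For each clause at $u$, we require $\sum\ell_{e,a_i(y)}\ge K_0$. The sum is over the triples $(e,i,y)$ for which setting the $i^{th}$ part of $w_e$ to $y$ makes a literal of the clause true.
\end{enumerate}
If good labels satisfy the clauses, then by \eqref{eq:read} the polynomial \eqref{eq:intended} satisfies these inequalities, with equality in (a).

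Write each inequality as $\sum_j\alpha_jK_j\ge0$. Add a multiple of (a) to those in (b) and (c) so that $\alpha_j\ge0$ for all $j\ne0$. This has no effect when (a) holds with equality. Let $b$ be the top corner of $\mathcal B_u$, and put
\begin{equation*}
W_\alpha=\sum_{j\in\mathcal B_u}\alpha_jX^{b-j}+|\alpha_0|\,\kappa_u\sum_{j\in\mathcal B_u\setminus\{0\}}X^{b+j}.
\end{equation*}
For any polynomial $K$, in any variables, the coefficient of $X^b$ in $W_\alpha K$ is $\sum_{j\in\mathcal B_u}\alpha_jK_j$. For $K$ as in \eqref{eq:intended}, all other coefficients of $W_\alpha K$ are nonnegative. The only possible negative contribution at $X^{b+j}$ is $\alpha_0K_j\ge-|\alpha_0|\kappa_u$, and the second sum covers it.

Using new variables $t_u$ and $t_{u,\alpha}$, define
\begin{equation*}
W_u=1+s_ut_u+\sum_\alpha t_{u,\alpha}W_\alpha,\qquad F=\prod_uW_u\prod_eU(x_e,z_e).
\end{equation*}
We choose $q$ and the integers $s_u\ge0$ so that $q>\kappa_u^2$ and $W_u$ has coefficient sum $q/\kappa_u$, for every $u$. The numbers $\kappa_u$ take $O(1)$ distinct values. These values, the box sizes and the coefficients of $W_\alpha$ are all $2^{O(\tau\log^2\tau)}$, so we can take $q=2^{O(\tau\log^2\tau)}$. Since $\prod_u\kappa_u=\prod_eU(1,1)$, the coefficients of $F$ add up to $N=q^n$.

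\begin{proof}[Proof of Theorem \ref{th:hard}]
We claim that the formula is satisfiable if and only if $F$ is a product of $n$ polynomials, each with nonnegative integer coefficients that add up to $q$. If it is satisfiable, choose good labels that satisfy the clauses, and multiply each $W_u$ by \eqref{eq:intended}.

Conversely, take such a factorization. Each $W_u$ is irreducible: it has degree one in the $t$ variables, and a factor free of them must divide $1$. Hence $W_u$ divides one of the $n$ factors. No factor is divisible by two of the $W_u$, since the product of their coefficient sums exceeds $q$. The factors can therefore be written as $W_uK^u$, with
\begin{equation}\label{eq:K}
\prod_uK^u=\prod_eU(x_e,z_e).
\end{equation}
By \eqref{eq:K}, $K^u$ is free of the $t$ variables. It follows that $K^u$ and all the products $W_\alpha K^u$ at $u$ have nonnegative coefficients. The constant term of $K^u$ is $1$ by \eqref{eq:K}, and its coefficient sum is $\kappa_u$. Thus (a) holds with equality, $K^u$ is supported in $\mathcal B_u$, and (b) and (c) hold.

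Consider an edge $e$ from $u$ to $u'$. By (b), $K^u|_e\equiv1+\sum_ix^{a_i(y^i)}$ modulo $x^{2D}$ for a unique label $w_e=(y^1,\dots,y^k)$. Setting the variables of the other edges to zero in \eqref{eq:K} gives $K^u|_e\,K^{u'}|_e=U$. By \eqref{eq:read}, both endpoints read the same label. By (c), these labels satisfy all clauses, which proves the claim.

Now expand $F$. If a coefficient is negative, the formula is unsatisfiable. Otherwise substitute distinct primes for the variables, and list the value of each monomial as many times as its coefficient. This gives $N$ positive integers, the least of which is $1$. Divide them by their sum to obtain a distribution. A factorization as in the claim gives a factorial code. Conversely, given a factorial code, scale each marginal so that its least entry is $1$. Its entries then belong to our list of integers, and unique prime factorization recovers a factorization of $F$ as in the claim.

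The construction time and the bit length of the distribution are $2^{O(n\tau\log^2\tau)}$, and
\begin{equation*}
n\tau\log^2\tau=O\!\left(\frac{v\log v\,\log^2\tau}{\tau}\right)=o(v).
\end{equation*}
A polynomial-time algorithm would therefore contradict ETH. Finally, for large $v$ we have $\log\log N\ge\log n\ge\frac12\log v$, and so $\log q=O(\tau\log^2\tau)\le(\log\log N)^{1+\varepsilon}$.
\end{proof}

Notice that the same construction shows, without ETH, that the exponent in part 2 of Theorem \ref{th:main} must depend on $q$. Fix $\tau$ and use a network of $n/2$ disjoint edges with no clauses. Different choices of good labels give different joint laws for the components at the tails of the edges. By Lemma \ref{lem:good} there are at least $2^{(2\tau^2-1)n/2}$ choices. For infinitely many $q$, that exponent is therefore $\Omega(\log q/(\log\log q)^4)$.

\section{Applications}

\subsection{Blind Source Separation}

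Suppose that independent sources over a fixed alphabet pass through an unknown invertible mixture, and that the law of the output is known. Theorem \ref{th:main} finds independent components in polynomial time. Their marginals need not be those of the original sources, but we can decide whether they are forced to be. The graph in Algorithm \ref{alg:main} contains every solution of \eqref{eq:fact} in every order. Fix an order on $\mathcal A$ and count the walks of length $n$ from $1$ to $S$ with nondecreasing labels, by dynamic programming over the vertex, the length and the last label. The result is the number of families of marginals that explain the data, up to relabeling letters and reordering components.

\subsection{Source Coding}

Coding the components of $\underline Y$ separately has redundancy $\sum_iH(Y_i)-H(\underline X)$, which vanishes exactly for a factorial code. Over a fixed alphabet, we can thus decide in polynomial time whether separate coding can attain the joint entropy. On the other hand, an algorithm that comes within any multiplicative factor of the least redundancy must find a factorial code whenever one exists. Under ETH, no such algorithm runs in polynomial time over the alphabets of Theorem \ref{th:hard}.

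\section{Conclusion}

In this work we extend exact polynomial-time recovery of independent components from the binary alphabet to every fixed alphabet. We also show that, under ETH, it does not extend to alphabets with $\log q$ as large as $(\log\log N)^{1+\varepsilon}$.

The exponent $c_q$ depends on the Diophantine constants in (F2)--(F4), and we have not estimated it. We make no claim of practical efficiency, and for $q=2$ the algorithm of \cite{prf} remains the faster one. Like that algorithm, ours needs exact probabilities. The best exponent for small alphabets, and the complexity for alphabet sizes between our two theorems, remain open.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:good}]
We evaluate $Q_w$ at the $M$ points $x=e^{2\pi\mathrm i\theta}$ with $\theta=(2j+1)/(2M)$, $0\le j<M$. By Fourier inversion, its coefficients are bounded by its largest absolute value there. At these points $|1-x^M|=2$ and $|1-x|\ge2/M$, so $|Q_w(x)|\le M/|C_w(x)|$.

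Fix $\theta$. For an index $i$ and a string $y$, let $h$ be an integer nearest to $p_i^2d(y)\theta$, and let $\delta$ be the distance between them. This number is not an integer and its denominator divides $2M$, so $\delta\ge1/(2M)$. We have
\begin{equation*}
\big|I_{p_i}(x^{a_i(y)})\big|=\frac{\sin\pi\delta}{|\sin(\pi(h\pm\delta)/p_i)|}\ge\begin{cases}1&\text{if }p_i\mid h,\\2\delta&\text{otherwise.}\end{cases}
\end{equation*}
Put $Z_i(y)=\max\{0,-\log_R|I_{p_i}(x^{a_i(y)})|\}$. Then $Z_i(y)\le\log_RM\le6\tau$.

Let $E_i(y)=\{t:r_{t,y_t}\nmid h\}$. Call $i$ \textit{exceptional} if some $y$ has $p_i\nmid h$ and $|E_i(y)|<\tau/4$. In this case $h/(p_i^2d(y))$ lies within $1/(2D)$ of $\theta$. Its reduced denominator is at most $R^{2+\tau/4}$, and is divisible by $p_i$ but by no other $p_{i'}$. Two exceptional indices would give distinct fractions whose distance is at most $1/D$ and at least $R^{-4-\tau/2}$. This contradicts \eqref{eq:sizes} for large $\tau$, so at most one index is exceptional.

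Let $i$ be any other index, and let $1\le l\le\tau/4$ be an integer. We claim that
\begin{equation}\label{eq:tail}
\#\{y:Z_i(y)>2l\}\le2^{\tau-l}.
\end{equation}
Every $y$ in this set has $p_i\nmid h$, $\delta<R^{-2l}/2$ and $|E_i(y)|\ge l$. Associate with it the $2^l$ strings that agree with it outside the first $l$ positions of $E_i(y)$. It suffices to show that these families are disjoint.

Suppose that the families of $y$ and $y'$ meet, and let $h',\delta'$ correspond to $y'$. The two strings differ in at most $2l$ positions. Hence $d(y)=ge$ and $d(y')=ge'$ for positive integers $g,e,e'$ with $e,e'\le R^{2l}$. It follows that
\begin{equation*}
|he'-h'e|\le e'\delta+e\delta'<1,
\end{equation*}
so $h/d(y)=h'/d(y')$. Comparing reduced denominators, we find that $E_i(y)=E_i(y')$ and that $y,y'$ agree on this set. They also agree outside it, since their families meet. Thus $y=y'$, which proves \eqref{eq:tail}.

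For uniform $y$ we obtain $\Pr(Z_i>z)\le2^{1-z/24}$ for all $z\ge0$. Indeed, take $l=\lfloor z/24\rfloor$ if $24\le z<6\tau$; the other cases are trivial. Consequently,
\begin{equation*}
\mathbb E\,2^{Z_i/48}\le1+\int_1^\infty2t^{-2}\,dt=3 .
\end{equation*}
Let $Z$ be the sum of $Z_i(y^i)$ over the indices that are not exceptional. The $\tau$ strings within each half of $w$ are independent, so the Cauchy--Schwarz inequality gives $\mathbb E\,2^{Z/96}\le3^\tau$. By Markov's inequality, $Z$ exceeds $96\log(2\cdot3^\tau M)$ with probability at most $1/(2M)$. An exceptional factor has absolute value at least $1/M$, so $|Q_w(x)|\le M^2R^Z$. A union bound over the $M$ points completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Put $J=p_1\cdots p_k$ and $L=8R^5D$. Let $\lambda$ be the least integer with $\lambda\ge2k$ and $R^\lambda\ge4JB$. Then $\lambda=O(\tau\log\tau)$, so for large $\tau$ we have $\lambda!\le R^\lambda$ and $\lambda L\le M$. Set
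\begin{equation*}
\rho=2\lambda LB\,(R/D)^\lambda,
\end{equation*}
and obtain $T$ by rounding down every coefficient of $\rho I_L^\lambda$. For large $\tau$ we have $\rho<1$, so $T(0)=0$. Also, $\deg T<\lambda L\le M$ and $T(1)\le2\lambda LB(8R^6)^\lambda=2^{O(\tau\log^2\tau)}$. Direct expansion meets the time bound.

Fix a good $w$, and abbreviate $a_i=a_i(y^i)$. The power series
\begin{equation*}
G=\frac1{(1-x)C_w}=\frac{Q_w}{1-x^M}
\end{equation*}
has coefficients bounded by $B$ in absolute value, and its first $D$ coefficients equal $1$. We claim that the coefficients of $H=I_L^\lambda G$ satisfy
\begin{equation}\label{eq:H}
H_j\ge(D/R)^\lambda\qquad\text{for all }j\ge D .
\end{equation}

First suppose that $j<L$. Modulo $x^L$,
\begin{equation*}
H\equiv\frac1{(1-x)^{\lambda+1}C_w}=\frac1{(1-x)^{\lambda+1-k}}\prod_{i=1}^k\frac{I_{a_i}(x)}{1-x^{p_ia_i}} .
\end{equation*}
The coefficients on the right are nondecreasing. Since $C_w\equiv1$ modulo $x^D$, we get
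\begin{equation*}
H_j\ge H_{D-1}=\binom{D-1+\lambda}{\lambda}\ge\frac{D^\lambda}{\lambda!}\ge(D/R)^\lambda .
\end{equation*}

Now suppose that $j\ge L$. Cut $I_L$ into runs of $p_ia_i$ consecutive terms. As $I_{p_ia_i}(x)=I_{p_i}(x^{a_i})I_{a_i}(x)$, this gives
\begin{equation*}
I_L=I_{p_i}(x^{a_i})V_i+E_i,\qquad E_i(1)<2RD=L/(4R^4),
\end{equation*}
where $V_i$ and $E_i$ have nonnegative coefficients. Expand the $\lambda$ copies of $I_L$ one at a time. In a term that has collected the first $i-1$ factors of $C_w$, split the next copy by the $i^{th}$ identity. Stop splitting a term once it has all $k$ factors. At most $2^\lambda$ terms fail to collect them all, and each of these contains at least $\lambda-k\ge\lambda/2$ remainders $E_i$. Hence
\begin{equation*}
I_L^\lambda=C_wV+E,\qquad E(1)\le2^\lambda L^\lambda(4R^4)^{-\lambda/2}=L^\lambda R^{-2\lambda},
\end{equation*}
where $V$ and $E$ have nonnegative coefficients.

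The coefficients of $I_L^\lambda$ up to degree $j$ add up to at least $\binom{L-1+\lambda}{\lambda}\ge(L/R)^\lambda$. Since $C_w(1)=J$, those of $V$ add up to at least $((L/R)^\lambda-E(1))/J$. From $H=V/(1-x)+EG$ we conclude that
\begin{equation*}
H_j\ge\frac{(L/R)^\lambda-E(1)}{J}-BE(1)\ge(L/R)^\lambda\left(\frac1J-\frac{2B}{R^\lambda}\right)\ge\frac{(L/R)^\lambda}{2J}\ge(D/R)^\lambda .
\end{equation*}
This proves \eqref{eq:H}.

Rounding changes at most $\lambda L$ coefficients, each by less than $1$. By \eqref{eq:H}, every coefficient of $TG$ of degree at least $D$ is at least $2\lambda LB-\lambda LB\ge B$. The earlier ones are partial sums of the coefficients of $T$, and so are nonnegative. Below degree $M$, the series $TG$ agrees with $TQ_w$. The coefficients of $T$ are symmetric about $\lambda(L-1)/2$, and $Q_w$ is palindromic. Thus the coefficients of $TQ_w$ are symmetric about a point below $M$, and they are all nonnegative. Finally, $Q_w$ can have negative coefficients only in degrees $D\le j<M$, where they are at least $-B$. Hence $TQ_w+Q_w$ has nonnegative coefficients as well.
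\end{proof}

\begin{thebibliography}{99}

\bibitem{prf} A.~Painsky, S.~Rosset, and M.~Feder, ``Generalized independent component analysis over finite alphabets,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016. arXiv:1508.04934.

\bibitem{barlow} H.~B. Barlow, T.~P. Kaushal, and G.~J. Mitchison, ``Finding minimum entropy codes,'' \emph{Neural Computation}, vol.~1, no.~3, 1989.

\bibitem{yeredor} A.~Yeredor, ``Independent component analysis over Galois fields of prime order,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

\bibitem{gutch} H.~W. Gutch, P.~Gruber, A.~Yeredor, and F.~J. Theis, ``ICA over finite fields---separability and algorithms,'' \emph{Signal Processing}, vol.~92, no.~8, 2012.

\bibitem{prf17} A.~Painsky, S.~Rosset, and M.~Feder, ``Large alphabet source coding using independent component analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~10, 2017.

\bibitem{prf18} A.~Painsky, S.~Rosset, and M.~Feder, ``Linear independent component analysis over finite fields: Algorithms and bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~66, no.~22, 2018.

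\bibitem{thesis} A.~Painsky, ``Generalized independent components analysis over finite alphabets,'' Ph.D. dissertation, Tel Aviv University, 2016. arXiv:1809.05043.

\bibitem{margara} L.~Margara, ``A heuristic technique for decomposing multisets of non-negative integers according to the Minkowski sum,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol.~24, no.~2, 2022.

\bibitem{bausch} J.~Bausch and T.~Cubitt, ``The complexity of divisibility,'' \emph{Linear Algebra Appl.}, vol.~504, 2016.

\bibitem{skiena} S.~S. Skiena, W.~D. Smith, and P.~Lemke, ``Reconstructing sets from interpoint distances,'' in \emph{Proc. 6th Symp. Computational Geometry}, 1990.

\bibitem{schinzel} A.~Schinzel, \emph{Polynomials with Special Regard to Reducibility}, with an appendix by U.~Zannier. Cambridge University Press, 2000.

\bibitem{fgs} M.~Filaseta, A.~Granville, and A.~Schinzel, ``Irreducibility and greatest common divisor algorithms for sparse polynomials,'' in \emph{Number Theory and Polynomials}, London Math. Soc. Lecture Note Ser., vol.~352, 2008.

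\bibitem{marx} D.~Marx, ``Can you beat treewidth?'' \emph{Theory of Computing}, vol.~6, 2010.

\bibitem{cdnw} R.~Curticapean, S.~D\"oring, D.~Neuen, and J.~Wang, ``Can you link up with treewidth?'' in \emph{Proc. STACS}, 2025.

\bibitem{polya} G.~P\'olya, ``\"Uber positive Darstellung von Polynomen,'' \emph{Vierteljschr. Naturforsch. Ges. Z\"urich}, vol.~73, 1928.

\bibitem{boyd} D.~W. Boyd, ``Kronecker's theorem and Lehmer's problem for polynomials in several variables,'' \emph{J. Number Theory}, vol.~13, 1981.

\bibitem{lawton} W.~M. Lawton, ``A problem of Boyd concerning geometric means of polynomials,'' \emph{J. Number Theory}, vol.~16, 1983.

\bibitem{ess} J.-H. Evertse, H.~P. Schlickewei, and W.~M. Schmidt, ``Linear equations in variables which lie in a multiplicative group,'' \emph{Ann. of Math.}, vol.~155, 2002.

\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, no.~4, 2001.

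\bibitem{leighton} F.~T. Leighton, \emph{Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes}. Morgan Kaufmann, 1992.

\end{thebibliography}

\end{document}
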